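# On the Number of States Needed for No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states a time-invariant machine needs to keep its long-run average loss within $\varepsilon$ of the best of $n$ actions on every individual loss sequence. For binary prediction the answer is of order $1/\varepsilon$. For $n$ actions, deterministic transitions require order $\varepsilon^{-(n-1)}$ states, and the optimal order with randomized transitions was, to our knowledge, unknown for every $n\ge3$. We show that it is $1/\varepsilon$ for every fixed $n$, even with bandit feedback. Two action replacement rules, Pairwise Challenge Replacement (PCR) and Aspiration-Driven Replacement (ADR), give machines with $O(n^3\log n/\varepsilon)$ and $O(n\log(n/\varepsilon)/\varepsilon^7)$ states. We also prove lower bounds of $\Omega(n/\varepsilon)$ with full information and $\Omega(n\log n/\varepsilon)$ with bandit feedback. The state complexity of adversarial bandits is thus determined up to a constant factor in each parameter when the other is fixed. Finally, we characterize the bounded-loss decision problems that finite-state machines can learn.

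## I. Introduction

Online learning is a model of repeated decision making in which a learner chooses one of $n$ actions in each round and is compared with the best action in hindsight [1]. Standard algorithms keep one accumulator per action, so their number of internal configurations is exponential in $n$. We consider two requirements together. The first, **Finite Memory**, asks that the learner be an automaton with $K$ states and no external clock. The second, **Individual Sequences**, asks that its guarantee hold for every loss sequence, with no statistical assumption.

For binary prediction under Hamming loss, Meron and Feder [2] showed that the best regret per round of a $K$-state machine is of order $1/K$. For $n$ actions and deterministic transitions, Lu and Lu [3] showed that it degrades to $K^{-1/(n-1)}$, up to a logarithmic factor. On i.i.d. data, randomized transitions avoid this degradation, because the machine can examine the actions one at a time. On an individual sequence, the losses may change at exactly the speed at which the machine examines them. We show that the $1/K$ law nevertheless holds for any number of actions. The paper makes three contributions.

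1. We construct a bandit machine with regret $O(n^3\log n/K)$ and prove a lower bound of $\Omega(n/K)$ that holds even with full information. This settles the rate in $K$ for every $n$. It also settles the rate for Hamming prediction over any finite alphabet against Markov predictors of any fixed order.
2. We show that, for fixed small regret, $\Theta(n\log n)$ states are necessary and sufficient with bandit feedback. This is only about $\log_2\log n$ bits more than the name of one action.
3. We show that, in any bounded-loss problem, learning on individual sequences takes nearly the same memory as writing down a near-optimal action.

Section II reviews earlier work, and Section III defines the model. Section IV describes the machines, and Section V states the memory bounds. Section VI concludes. Proofs are in the appendices.

## II. Related Work

Finite-memory decision making on stochastic data goes back to Robbins [4]. Hellman and Cover treated time-invariant hypothesis testing [5] and two-armed bandits [6], and Leighton and Rivest treated estimation [7]. Our lower bounds adapt the cut argument of [5] and the spanning-tree argument of [7] to $n$ hypotheses. Finite-state prediction of individual sequences was studied in [2], [3], [8]. The survey [9] presents a square-loss result of [2] as one of the rare cases in which worst-case data need no more memory than stochastic data. Our results give such an equivalence for any fixed number of actions, and an approximate one for all bounded losses.

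A second line of work studies experts in the streaming model [10], [11]. Peng and Rubinstein [12] obtain sublinear regret over $T$ rounds with $\operatorname{polylog}(nT)$ bits, and Braverman et al. [13] extend this to limited feedback. Those bounds correspond to quasi-polynomially many states. Our machines use $O(\log(n/\varepsilon))$ bits, with the optimal number of states in each parameter, but they need a much longer horizon.

Several of our tools have precedents. Choosing a time scale at random is due to Drucker [14] and Feige, Koren and Tennenholtz [15]; see also [16]. ADR is closest to the hidden-bandit algorithm of [15], which also tests one arm against a target level. It stores its evidence by approximate counting [17]. PCR combines a cumulative-sum counter [18] with switching rates like those of Smith's dynamic [19]. The main new step is Proposition 1. It bounds the damage at one time scale by what a faster machine can gain, which lets us weight the scales geometrically.

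## III. Problem Formulation

### A. System Model

There are $n\ge2$ actions, and round $t$ has a loss vector $\ell_t\in[0,1]^n$. A *$K$-state machine* consists of $K$ states, an initial distribution, an action $a(s)\in[n]$ for each state $s$, and a randomized transition rule that does not depend on $t$.

In state $s_t$ the machine plays $a_t=a(s_t)$. With *full information*, the law of $s_{t+1}$ depends on $(s_t,\ell_t)$. With *bandit feedback*, it depends only on $(s_t,\ell_t(a_t))$. Coins are fresh in each round, and every random choice that is remembered is part of the state.

**Assumption 1 (Individual Sequence).** *The losses are arbitrary but do not depend on the machine's coins.*

Both randomized transitions and Assumption 1 are needed for our results, even if states carry mixed actions. An adversary who knows the current mixed action $p$ can make it lose $\frac12\|p-q\|_1$ to any fixed mixture $q$. The mixed actions must then form a net of the simplex, which takes order $\varepsilon^{-(n-1)}$ states.

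As an example, consider predicting a sequence $x_1,x_2,\dots$ over an alphabet of size $n$. The actions are the symbols, and $\ell_t(j)=\mathbf 1\{j\ne x_t\}$. The case $n=2$ is the Hamming problem of [2].

### B. Learning Objective

Let $\Lambda_T=\mathbb E\sum_{t\le T}\ell_t(a_t)$. The regret of a machine is

$$
R=\limsup_{T\to\infty}\ \sup_{\ell_1,\dots,\ell_T}\ \frac1T\Big(\Lambda_T-\min_j\sum_{t\le T}\ell_t(j)\Big).
$$

Let $K_{\rm F}(n,\varepsilon)$ and $K_{\rm B}(n,\varepsilon)$ be the least numbers of states that achieve $R\le\varepsilon$ with full information and with bandit feedback. Clearly $K_{\rm F}\le K_{\rm B}$.

For an interval $I$, write $\ell_I(j)=\sum_{t\in I}\ell_t(j)$. If $B$ divides $T$, split the rounds into consecutive blocks $I$ of length $B$ and define

$$
G(B)=\sum_I\min_j\ell_I(j),\qquad Q_k(B)=\frac1B\sum_I\ell_I(k)^2 .
$$

Thus $G(B)$ is the loss of an oracle that plays the best action in each block. We have $0\le G(B)\le\min_j\sum_{t\le T}\ell_t(j)$ and $0\le Q_k(B)\le T$.

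## IV. Machine Architecture and Action Replacement Rules

### A. Machine Architecture

Both machines are assembled in three steps.

1. **Time Scales.** Fix block lengths $B_0>B_1>\dots>B_J=1$, each a multiple of the next.
2. **Modules.** For each $r<J$, build a bandit machine, called a module, for the fine length $b=B_{r+1}$ and the coarse length $B=B_r$.
3. **Module Selection.** Draw one module at the start and run it. The state space is the disjoint union of those of the modules.

Blocks appear only in the analysis. A module realizes its time scale through small transition probabilities and never counts rounds.

### B. Action Replacement

#### 1) Pairwise Challenge Replacement (PCR)

Given $\gamma\in(0,1]$ and an integer $b\ge1$, set

$$
L=\Big\lceil\frac{2\ln(n+1)}{\gamma}\Big\rceil,\qquad \lambda=\frac{\gamma}{nb},\qquad \mu=\frac{\gamma}{3nL}.
$$

The module stores an incumbent $i$, a challenger $j$ and a counter $c\in\{0,\dots,L\}$. Initially $i=1$, $c=0$, and $j$ is uniform on $[n]$.

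Each round has an independent mode, which equals each of $1,2,3$ with probability $\lambda/3$ and is *idle* otherwise. The mode is drawn in advance and stored, so there are $4n^2(L+1)$ states.

**Step 1.** Play $j$ in mode 2, and play $i$ otherwise. Generate an increment $Z$ as follows.

- In mode 1, $Z=+1$ with probability $\ell_t(i)$.
- In mode 2, $Z=-1$ with probability $\ell_t(j)$.
- In mode 3, $Z=-1$ with probability $\gamma$.

In all remaining cases $Z=0$. The counter becomes $c^+=\min\{L,\max\{0,c+Z\}\}$. An *overflow* occurs if $c+Z=L+1$.

**Step 2.** If the mode is not idle, end the current *duel* with probability $\mu$. When a duel ends, set $i\leftarrow j$ if this same round had an overflow. Whether or not it did, draw a new challenger uniformly from $[n]$ and reset the counter to $0$.

**Proposition 1.** *Suppose that $b\mid B$, $B\mid T$ and $B\ge18n^3Lb/\gamma^3$. Then PCR satisfies*

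$$
\Lambda_T\le G(B)+n\big(G(B)-G(b)\big)+6\gamma T .
$$

*Proof.* See Appendix A. ∎

The middle term can be of order $T$, so Proposition 1 alone gives no regret guarantee. However, this term is large only if the fine oracle is much better than the coarse one. The next faster module competes with that fine oracle and can recover the difference.

#### 2) Aspiration-Driven Replacement (ADR)

PCR stores two actions and so needs at least $n^2$ states. ADR stores only one. Given an integer $b\ge1$ and $\eta$ such that $1/\eta\ge2$ is an integer, let $D$ be the least integer with $(3/2)^D\ge3n/\eta^2$. Set

$$
\kappa=\frac{\eta^2}{448},\qquad W=2^Db,\qquad \beta=\frac1{2W},\qquad \alpha=\frac{\beta b}{\eta}\le1 .
$$

The module stores an action $i$, an aspiration level $y\in\{0,\eta,\dots,1\}$ and a reserve $z$. The reserve lies on the grid $b,\,b(1+\kappa),\,b(1+\kappa)^2,\dots$, which ends at its first point $z_{\max}\ge7W$. Let $z_0$ be the first grid point that is at least $4b$. Then $z_0\le5b$ and $z_{\max}\le8W$. Initially $(i,y,z)=(1,0,z_0)$. There are $O(n\log(n/\eta)/\eta^3)$ states.

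**Step 1.** Play $i$ and compute $v=z+y-\ell_t(i)$.

1. Case 1: $v\ge b$. Keep $i$. Obtain the new reserve by unbiased random rounding of $\min\{v,z_{\max}\}$ to the adjacent grid points.
2. Case 2: $v<b$. Make a *replacement*: draw $i$ uniformly from $[n]$ and set $z\leftarrow z_0$. With probability $\alpha$, raise $y$ by $\eta$.

Case 2 cannot occur when $y=1$, so $y$ stays in range.

**Step 2.** Independently, with probability $\beta$, lower $y$ to $\max\{y-\eta,0\}$.

**Proposition 2.** *Suppose that $b\mid B$, $B\mid T$ and $B\ge22W/\eta^2$. Then, for every action $k$, ADR satisfies*

$$
\Lambda_T\le\sum_{t\le T}\ell_t(k)+10\eta T+\frac2{\eta^3}\big(Q_k(b)-Q_k(B)\big).
$$

*Proof.* See Appendix B. ∎

The last term involves only the fluctuations of the comparator $k$. For this reason the number of time scales will not depend on $n$.

## V. Memory Analysis

We first combine the modules. For PCR, the selection probabilities decrease geometrically toward the faster scales. A rarely selected module can use a shorter counter, so the module sizes also form a geometric series. For ADR, we select the module uniformly.

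**Theorem 1.** *For every $n\ge2$ and $\varepsilon\in(0,1)$,*

$$
K_{\rm B}(n,\varepsilon)\le C\min\Big\{\frac{n^3\log n}{\varepsilon},\ \frac{n\log(n/\varepsilon)}{\varepsilon^7}\Big\},
$$

*where $C$ is an absolute constant. Both machines satisfy, for every $T$ and every sequence,*

$$
\Lambda_T-\min_j\sum_{t\le T}\ell_t(j)\le\varepsilon(T+B_0). \tag{1}
$$

*Here $B_0=(n/\varepsilon)^{O(n\log(2/\varepsilon))}$ for the first machine and $B_0=(n/\varepsilon)^{O(\varepsilon^{-4})}$ for the second.*

*Proof.* See Appendix C. ∎

The guarantee can be made almost sure without adding states. Restart the machine from its initial distribution with probability $1/B_0$ after each round. Applying (1) between restarts gives $R\le2\varepsilon$. Losses that are $s$ rounds apart now have covariance at most $(1-1/B_0)^s$ in absolute value, so the total loss has variance $O(T)$. By Chebyshev's inequality and the Borel–Cantelli lemma along square values of $T$, the limit superior of the average regret is at most $2\varepsilon$ almost surely on each fixed sequence.

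**Theorem 2.** *For every $n\ge2$ and $0<\varepsilon\le1/80$,*

$$
K_{\rm F}(n,\varepsilon)\ge\frac{n}{400\,\varepsilon},\qquad K_{\rm B}(n,\varepsilon)\ge\frac{n\ln(0.9n)}{160\,\varepsilon}.
$$

*Both bounds already hold for i.i.d. losses.*

*Proof.* See Appendix D. ∎

**Corollary 1.**

1. *For fixed $n\ge2$, the optimal regret with $K$ states is $\Theta(1/K)$ under either type of feedback.*
2. *For fixed $\varepsilon\le1/80$, we have $K_{\rm B}(n,\varepsilon)=\Theta(n\log n)$.*
3. *Fix a finite alphabet with at least two symbols. Fix a finite class of deterministic finite-state predictors that contains the constant ones, such as the Markov predictors of a given order. Under Hamming loss, the optimal regret of $K$-state machines against this class is $\Theta(1/K)$.*

*Proof.* See Appendix E. ∎

Now consider an arbitrary loss $f:\mathcal A\times\mathcal X\to[0,1]$, where the machine plays actions in $\mathcal A$ and observes outcomes in $\mathcal X$. For a finitely supported distribution $P$ on $\mathcal X$, write $f(a,P)=\mathbb E_{x\sim P}f(a,x)$. We compare three quantities, each of which may be infinite.

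- $N(\varepsilon)$ is the least size of a set of actions that contains an $\varepsilon$-minimizer of $f(\cdot,P)$ for every such $P$.
- $K_{\rm iid}(\varepsilon)$ is the least number of states that achieves long-run expected loss at most $\inf_af(a,P)+\varepsilon$ on i.i.d. outcomes from every such $P$.
- $K_{\rm ind}(\varepsilon)$ is the least number of states that achieves regret at most $\varepsilon$ against $\mathcal A$ on individual sequences.

**Corollary 2.** *For every such loss and every $\varepsilon\in(0,1)$,*

$$
N(\varepsilon)\le K_{\rm iid}(\varepsilon)\le K_{\rm ind}(\varepsilon)\le \frac{C'}{\varepsilon^{7}}\,N(\varepsilon/2)\log\frac{2N(\varepsilon/2)}{\varepsilon},
$$

*where $C'$ is an absolute constant.*

*Proof.* See Appendix F. ∎

Finite-state machines can therefore achieve arbitrarily small regret if and only if $N(\varepsilon)$ is finite for all $\varepsilon>0$. Beyond the $\log_2N(\varepsilon/2)$ bits that name an answer, learning costs $O(\log\log(4N(\varepsilon/2))+\log(2/\varepsilon))$ bits.

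## VI. Conclusion

Randomized $K$-state machines have optimal regret $\Theta(1/K)$ on individual sequences for any fixed number of actions. With bandit feedback and fixed small regret, $\Theta(n\log n)$ states are necessary and sufficient. Three questions remain. Our bounds do not match when $n$ and $1/\varepsilon$ grow together. With full information and fixed $\varepsilon$, they differ by a factor of $\log n$. Finally, our bounds on the transient $B_0$ are not polynomial in $n/\varepsilon$, and we do not know whether the same state counts are possible with a polynomial transient.

## References

[1] J. Hannan, "Approximation to Bayes risk in repeated play," *Contributions to the Theory of Games*, vol. 3, 1957.

[2] E. Meron and M. Feder, "Finite-memory universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2004.

[3] C.-J. Lu and W.-F. Lu, "Making online decisions with bounded memory," *ALT*, 2011.

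[4] H. Robbins, "A sequential decision problem with a finite memory," *Proc. Natl. Acad. Sci.*, 1956.

[5] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.

[6] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inf. Theory*, 1970.

[7] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, 1986.

[8] R. Dar and M. Feder, "Finite-memory prediction as well as the empirical mean," arXiv:1102.2836.

[9] T. Berg, O. Ordentlich and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[10] V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou, "Memory bounds for the experts problem," *STOC*, 2022.

[11] B. Peng and F. Zhang, "Online prediction in sub-linear space," *SODA*, 2023.

[12] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *FOCS*, 2023.

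[13] V. Braverman, S. Garg, C. Wang, D. P. Woodruff and S. Zhou, "Online learning with limited information in the sliding window model," arXiv:2601.03533.

[14] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

[15] U. Feige, T. Koren and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *SIAM J. Comput.*, 2017.

[16] M. Qiao and G. Valiant, "A theory of selective prediction," *COLT*, 2019.

[17] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, 1978.

[18] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[19] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transportation Science*, 1984.

## Appendix A: Proof of Proposition 1

Fix a coarse block $I$, and let $k$ minimize $\ell_I(\cdot)$. Let $(i_t,j_t,c_t)$ be the stored values at the start of round $t$, and let $O_t$ indicate an overflow in that round. Define

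$$
R_I=\sum_{t\in I}\mathbb E[\ell_t(i_t)-\ell_t(k)],\qquad V_I=\sum_{F\subseteq I}\Big(\ell_F(k)-\min_j\ell_F(j)\Big),
$$

where $F$ ranges over the fine blocks. We use two random sets of rounds,

$$
X=\{t\in I:j_t=k\ne i_t\},\qquad Y=\{t\in I:i_t=k\ne j_t\}.
$$

**Regret forces overflows when $k$ is the challenger.** The rounds in which duels end depend only on the modes and the ending coins. The incumbent of a duel is fixed before its challenger is drawn. Hence $j_t$ is uniform and independent of $i_t$. Also,

$$
\mathbb E[Z_t\mid i_t,j_t,c_t]=\tfrac\lambda3\big(\ell_t(i_t)-\ell_t(j_t)-\gamma\big).
$$

It follows that $\mathbb E\sum_{t\in X}Z_t\ge\frac{\lambda}{3n}(R_I-\gamma B)$.

We always have $Z_t\le c_t^+-c_t+O_t$. Over the part of one duel that lies in $I$, the terms $c_t^+-c_t$ telescope to at most $L$. The expected number of duels that meet $I$ is at most $1+\lambda\mu B$. Therefore

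$$
\frac{\lambda}{3n}(R_I-\gamma B)\le\mathbb E\sum_{t\in X}O_t+L(1+\lambda\mu B). \tag{2}
$$

**Entries and exits balance.** An overflow ends its duel with conditional probability $\mu$. Such an ending makes $k$ the incumbent if $t\in X$ and removes $k$ if $t\in Y$. Nothing else changes whether $k$ is the incumbent. Within $I$, entries outnumber exits by at most one, so

$$
\mathbb E\sum_{t\in X}O_t\le\mathbb E\sum_{t\in Y}O_t+\frac1\mu . \tag{3}
$$

**Overflows against $k$ are bounded by $V_I$.** Put $A=(1+\gamma)^{L+1}-1$. Since $\ln(1+\gamma)\ge\gamma/2$, we have $A\ge n$. For $-1\le c\le L$, let

$$
d_c=\frac{(1+\gamma)^{c+1}-1}{A}\in[0,1].
$$

Then $d_{-1}=0$, $d_L=1$ and $d_c=(1+\gamma)d_{c-1}+\gamma/A$.

Define $\phi(-1)=0$ and $\phi(c+1)=\phi(c)+d_c$. We have $\phi(0)=0$ and $0\le\phi\le L$ on $\{0,\dots,L\}$. Moreover $\phi(c_t+Z_t)=\phi(c_t^+)+O_t$, which gives

$$
O_t=\big[\phi(c_t+Z_t)-\phi(c_t)\big]+\big[\phi(c_t)-\phi(c_t^+)\big].
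$$

The second bracket telescopes within each duel. A duel that starts in $I$ starts at $c=0$ and contributes at most $0$. So the second bracket sums to at most $L$ over $Y$.

Given $(i_t,j_t,c_t)=(k,j,c)$, the first bracket has mean

$$
\frac\lambda3\Big[\ell_t(k)d_c-(\ell_t(j)+\gamma)d_{c-1}\Big]\le\frac\lambda3\Big[d_{c-1}\big(\ell_t(k)-\ell_t(j)\big)+\frac\gamma n\Big].
$$

For a fine block $F$, consider the sum $\sum_{t\in Y\cap F}d_{c_t-1}(\ell_t(k)-\ell_t(j_t))$. If all rounds of $F$ are idle, then $(i_t,j_t,c_t)$ is constant on $F$, and the sum is at most $\ell_F(k)-\min_j\ell_F(j)$. Otherwise the sum is at most $b$, and this case has probability at most $\lambda b=\gamma/n$. Summing over $F$ gives

$$
\mathbb E\sum_{t\in Y}O_t\le\frac\lambda3\Big(V_I+\frac{2\gamma B}{n}\Big)+L . \tag{4}
$$

**Combining the bounds.** Inequalities (2)–(4) give

$$
R_I\le nV_I+3\gamma B+3nL\mu B+\frac{3n}{\lambda}\Big(2L+\frac1\mu\Big).
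$$

The third term equals $\gamma B$. Since $2L\le1/\mu$, the last term is at most $6n/(\lambda\mu)=18n^3Lb/\gamma^2\le\gamma B$. Playing the challenger in mode 2 adds at most $\lambda B/3\le\gamma B$ to the expected loss.

The expected loss in $I$ is thus at most $\min_j\ell_I(j)+nV_I+6\gamma B$. Summing over $I$ and using $\sum_IV_I=G(B)-G(b)$ proves the proposition. ∎

## Appendix B: Proof of Proposition 2

We first bound how long a newly drawn action is kept. If necessary, extend the loss sequence arbitrarily beyond round $T$.

**Lemma 1.** *Condition on the history up to a replacement in round $t$, before the random draws of that round.*

1. *With probability at least $3/4$, the next $b$ rounds contain no replacement.*
2. *Suppose that $\sum_{u=t+1}^{t+s}(y_t-\ell_u(k))\ge\eta s-2b$ for all $1\le s\le W$. Then, with probability at least $p=(3/4)^{D+1}/(2n)$, the next $W$ rounds contain no replacement.*

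*Proof.* Condition further on the new action, the raising coin of round $t$, and all lowering coins. Until the next replacement, the increments $y_u-\ell_u(i_u)$ form a deterministic sequence in $[-1,1]$. Let $S_s$ be its partial sums, and let $E_s$ be the sum of the first $s$ rounding errors. As long as there has been no replacement and no truncation at $z_{\max}$, the value tested in round $t+s$ is

$$
v_s=z_0+S_s+E_{s-1}.
$$

Rounding $v$ between adjacent grid points $z^-\le v\le z^+$ has mean zero and variance $(v-z^-)(z^+-v)$. One factor is at most $1$, because the previous reserve is a grid point within distance $1$ of $v$. The other is at most $\kappa v$. So the variance is at most $\kappa v$.

For part 2, with probability at least $(1-\beta W)/n=1/(2n)$, the new action is $k$ and no lowering coin succeeds in rounds $t,\dots,t+W-1$. In that case $\eta s-2b\le S_s\le s$ for all $s\le W$.

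Let stage $0$ consist of the steps $s\le b$. For $1\le q\le D$, let stage $q$ consist of the steps $2^{q-1}b<s\le2^qb$. Stage $q$ *fails* when the rounding errors accumulated within it first exceed $h_q=\eta2^qb/4$ in absolute value. If step $s$ is in stage $q$ and no failure precedes it, then

$$
|E_{s-1}|\le h_0+\dots+h_q<\eta2^{q-1}b\le\eta s+b .
$$

Hence $b\le v_s\le7\cdot2^qb\le z_{\max}$, so step $s$ has neither a replacement nor a truncation.

Apply Kolmogorov's maximal inequality to the martingale of rounding errors in stage $q$, stopped at failure. Given that no earlier stage failed, stage $q$ fails with probability at most

$$
\frac{2^qb\cdot7\kappa2^qb}{h_q^2}=\frac{112\kappa}{\eta^2}=\frac14 .
$$

All $D+1$ stages therefore succeed with probability at least $(3/4)^{D+1}$, which proves part 2.

For part 1, use stage $0$ alone. For any action and any coins, $|S_s|\le b$ in this stage, so $b\le v_s\le7b$ until failure. The same estimate applies. ∎

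Now fix a coarse block $I$ and put

$$
m=\frac{\ell_I(k)}B,\qquad U_I=\sum_{F\subseteq I}b\Big(\frac{\ell_F(k)}b-m\Big)^2 .
$$

Expanding the square shows that $\sum_IU_I=Q_k(b)-Q_k(B)$.

**Replacements at a high aspiration level.** Let $H$ count the replacements in $I$ with $y_t\ge m+2\eta$. Call a fine block *bad* if it begins a run of consecutive fine blocks in $I$ on which the average loss of $k$ exceeds $m+\eta$.

Scanning from left to right, cover the bad blocks by disjoint runs of this kind. By Jensen's inequality, each run contributes at least $\eta^2$ times its length to $U_I$. So the bad blocks have total length at most $U_I/\eta^2$.

A fine block contains at most one replacement that is followed by $b$ rounds without a replacement. By part 1 of Lemma 1, it contains at most $4/3$ replacements in expectation. The bad blocks and the last $W$ rounds of $I$ thus contribute at most $2(U_I/\eta^2+W)/b$ to $\mathbb EH$.

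Consider any other replacement counted by $H$, say in round $t$, and let $s\le W$. Enlarge $[t+1,t+s]$ to a run of whole fine blocks that begins with the block containing $t$. This adds at most $2b$ rounds. The terms $\ell_u(k)-m-\eta$ have nonpositive sum over the run. Each of them is at least $-1$, since $m+\eta\le y_t\le1$. Their sum over $[t+1,t+s]$ is therefore at most $2b$. Since $y_t\ge m+2\eta$, the hypothesis of part 2 of Lemma 1 holds.

At most $B/W$ replacements can be followed by $W$ replacement-free rounds inside $I$. The expected number of these other replacements is thus at most $B/(pW)$. Since $pW=\frac{3b}{8n}(3/2)^D\ge b/\eta^2$, we obtain

$$
b\,\mathbb EH\le\eta^2B+\frac{2U_I}{\eta^2}+2W . \tag{5}
$$

**The aspiration level stays low.** Define $\Psi(0)=0$ and $\Psi(y)-\Psi(y-\eta)=(y-m-3\eta)_+$, so that $0\le\Psi\le1/\eta$. A raise in round $t$ increases $\Psi$ by at most $\mathbf 1\{y_t\ge m+2\eta\}$. A successful lowering coin decreases it by at least $(y_t-m-3\eta)_+$. Hence

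$$
\beta\sum_{t\in I}\mathbb E(y_t-m-3\eta)_+\le\alpha\,\mathbb EH+\frac1\eta .
$$

Using (5), $\alpha/\beta=b/\eta$ and $1/\beta=2W$, we get

$$
\sum_{t\in I}\mathbb Ey_t\le(m+4\eta)B+\frac{2U_I}{\eta^3}+\frac{4W}{\eta}. \tag{6}
$$

**The loss is bounded by the aspiration level.** Let $H'$ count all replacements in $I$. Raises outnumber successful lowering coins by at most $1/\eta$. Thus $\alpha\,\mathbb EH'\le\beta B+1/\eta$, that is, $b\,\mathbb EH'\le\eta B+2W$.

In a round without a replacement, $\ell_t(i_t)-y_t$ is at most the conditional mean of $z_t-z_{t+1}$. In a round with a replacement, it is at most $1\le z_t-z_{t+1}+5b$. Summing over $I$ gives

$$
\sum_{t\in I}\mathbb E[\ell_t(i_t)-y_t]\le z_{\max}+5b\,\mathbb EH'\le5\eta B+18W . \tag{7}
$$

Add (6) and (7), and use $4W/\eta+18W\le22W/\eta\le\eta B$. The expected loss in $I$ is at most $\ell_I(k)+10\eta B+2U_I/\eta^3$. Summing over $I$ proves the proposition. ∎

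## Appendix C: Proof of Theorem 1

It suffices to prove total regret at most $\varepsilon T$ when $B_0\mid T$. Padding the sequence with zero loss vectors then gives (1).

**The PCR machine.** Let $\eta=\varepsilon/13$ and $\rho=n/(n+1)$. Let $J$ be the least integer with $\rho^J\le\eta$. For $0\le r<J$, put $\gamma_r=\eta\rho^{-r/2}$, and note that $\gamma_r\le\sqrt\eta\le1$.

Module $r$ is PCR with $\gamma=\gamma_r$ and $b=B_{r+1}$. Writing $L_r$ for its counter length, set

$$
B_J=1,\qquad B_r=\lceil18n^3L_r/\gamma_r^3\rceil\,B_{r+1}.
$$

Select module $r$ with probability $w_r=\rho^r/(n+1)$. With the remaining probability $\rho^J$, enter one absorbing state that plays action 1.

Write $G_r=G(B_r)$. The weights satisfy

$$
w_r\big((n+1)G_r-nG_{r+1}\big)=\rho^rG_r-\rho^{r+1}G_{r+1},\qquad \sum_rw_r\gamma_r\le\eta\,\frac{1-\rho}{1-\sqrt\rho}\le2\eta .
$$

The bounds of Proposition 1 therefore telescope:

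$$
\Lambda_T\le G_0-\rho^JG_J+12\eta T+\rho^JT\le\min_j\sum_{t\le T}\ell_t(j)+\varepsilon T .
$$

We have $L_r+1\le4\ln(n+1)/\gamma_r$ and $\sum_r1/\gamma_r\le2(n+1)/\eta$. The number of states is thus

$$
1+\sum_r4n^2(L_r+1)\le1+\frac{416\,n^2(n+1)\ln(n+1)}{\varepsilon}.
$$

Finally, $J=O(n\log(2/\varepsilon))$, and each ratio $B_r/B_{r+1}$ is $(n/\varepsilon)^{O(1)}$. This gives the stated bound on $B_0$.

**The ADR machine.** Let $\eta=1/\lceil12/\varepsilon\rceil$, $J=\eta^{-4}$ and $B_r=(22\cdot2^D/\eta^2)^{J-r}$. For $0\le r<J$, module $r$ is ADR with $b=B_{r+1}$, and it is selected with probability $1/J$.

Apply Proposition 2 with the best action $k$. The last terms telescope, so

$$
\Lambda_T-\sum_{t\le T}\ell_t(k)\le10\eta T+\frac{2\big(Q_k(B_J)-Q_k(B_0)\big)}{J\eta^3}\le12\eta T\le\varepsilon T .
$$

There are $J\cdot O(n\log(n/\eta)/\eta^3)=O(n\log(n/\varepsilon)/\varepsilon^7)$ states. Since $2^D=(n/\varepsilon)^{O(1)}$, the bound on $B_0$ follows. ∎

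## Appendix D: Proof of Theorem 2

Let $\Delta=20\varepsilon\le1/4$ and $\Gamma=(1+2\Delta)/(1-2\Delta)$. Under hypothesis $0$, all losses are independent Bernoulli variables with mean $1/2$. Hypothesis $j\in[n]$ changes the mean of action $j$ to $1/2-\Delta$.

Fix a machine with $R\le\varepsilon$, and let $\mathcal S_j$ be the set of states that play $j$. Under hypothesis $j$, each round outside $\mathcal S_j$ has expected excess loss $\Delta$. So the long-run expected fraction of such rounds is at most $1/20$.

The reachable states are the same under all hypotheses, and we delete the others. Restart the chain from its initial distribution with probability $\xi>0$ in each round. The resulting transition matrices $P_0,\dots,P_n$ are irreducible and satisfy, entrywise,

$$
(1-2\Delta)P_0\le P_j\le(1+2\Delta)P_0 . \tag{8}
$$

The stationary law $\pi_j$ of $P_j$ is the discounted occupation measure of the original chain. As $\xi\to0$, it converges to the Cesàro limit of the state distributions, which exists for every finite chain. Fix $\xi$ so small that

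$$
\pi_j(\mathcal S_j)\ge0.9\qquad\text{for all }j\in[n]. \tag{9}
$$

**Full information.** Let $\bar\pi=\sum_{i=1}^n\pi_i$ and $u_j(s)=\pi_j(s)/\bar\pi(s)$, so that $\sum_ju_j(s)=1$. Fix $j$, and order the states so that the values of $u_j$ are $x_1\ge\dots\ge x_K$.

For $r<K$, consider the cut between the first $r$ states and the rest. Under each hypothesis $i$, the stationary flow $\Phi_i>0$ across the cut is the same in both directions. Let $\bar\Phi=\sum_{i=1}^n\Phi_i$. By (8), $\Gamma^{-1}P_i\le P_j\le\Gamma P_i$. Evaluating $\Phi_j$ in each of the two directions gives

$$
\Gamma^{-1}x_r\bar\Phi\le\Phi_j\le\Gamma x_{r+1}\bar\Phi .
$$

Hence $x_r-x_{r+1}\le(1-\Gamma^{-2})x_r\le8\Delta x_r$. Also $x_K\le1/n$, because $\pi_j$ has mass $1$ and $\bar\pi$ has mass $n$. Writing $M_j=\max_su_j(s)$ and summing over $r$, we get

$$
M_j-\frac1n\le8\Delta\sum_su_j(s).
$$

Summing over $j$ gives $\sum_jM_j-1\le8\Delta K$.

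By (9), $M_j\ge0.9/\bar\pi(\mathcal S_j)$. Since $\sum_j\bar\pi(\mathcal S_j)\le n$, convexity gives $\sum_jM_j\ge0.9n$. Therefore

$$
K\ge\frac{0.9n-1}{160\,\varepsilon}\ge\frac{n}{400\,\varepsilon}.
$$

**Bandit feedback.** We use the Markov chain tree theorem (see [7]). It states that the stationary probability of a state $s$ in an irreducible finite chain is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of its transition probabilities.

With bandit feedback, $P_j$ and $P_0$ differ only in the rows indexed by $\mathcal S_j$. A tree uses at most one edge out of each state. By (8), its weight changes by a factor between $(1-2\Delta)^{|\mathcal S_j|}$ and $(1+2\Delta)^{|\mathcal S_j|}$. With (9), this gives

$$
0.9\le\pi_j(\mathcal S_j)\le\Gamma^{|\mathcal S_j|}\pi_0(\mathcal S_j).
$$

Take logarithms and sum over $j$. Since $\sum_j\pi_0(\mathcal S_j)=1$, Jensen's inequality gives $K\ln\Gamma\ge n\ln(0.9n)$. The claim follows from $\ln\Gamma\le4\Delta/(1-2\Delta)\le160\varepsilon$. ∎

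## Appendix E: Proof of Corollary 1

Parts 1 and 2 follow directly from Theorems 1 and 2.

For the upper bound in part 3, treat each predictor in the class as an action. Its losses depend only on the symbol sequence, so Assumption 1 holds. Run the PCR machine together with the automata of all the predictors. This multiplies the number of states by a constant that depends only on the class.

For the lower bound, use two i.i.d. hypotheses supported on symbols $1$ and $2$. Under hypothesis $j$, symbol $j$ has probability $1/2+\Delta$. Their likelihood ratio lies in $[\Gamma^{-1},\Gamma]$, and every prediction other than $j$ has expected excess loss at least $\Delta$ over the constant predictor $j$. The full-information argument of Appendix D uses only these two properties. With two hypotheses it gives $K\ge1/(200\varepsilon)$. ∎

## Appendix F: Proof of Corollary 2

On i.i.d. outcomes from $P$, the current state is independent of the current outcome. The expected loss in each round is therefore at least $\min_sf(a(s),P)$. So the actions of a machine that attains $K_{\rm iid}(\varepsilon)$ include an $\varepsilon$-minimizer for every $P$, which proves the first inequality.

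The second inequality follows by averaging the individual-sequence guarantee over i.i.d. sequences and comparing with each fixed action.

For the third, take a set of $N(\varepsilon/2)$ actions as in the definition. If it has one element, always play that element. Otherwise run the ADR machine on this set with target regret $\varepsilon/2$. The empirical distribution of any finite sequence is finitely supported, so the best action in the set has average loss within $\varepsilon/2$ of the infimum over $\mathcal A$. The regret against $\mathcal A$ is thus at most $\varepsilon$, and Theorem 1 gives the number of states. ∎
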